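\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,hyperref}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\oexp}{o_{\mathrm{e}}(1)}
\newcommand{\exit}{\mathrm{exit}}
\newcommand{\wait}{\mathrm{wait}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}[section]

\title{On the Convergence of Temporal Difference Policy Mirror Descent\\ with a Fixed Batch Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
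\maketitle

\begin{abstract}
Sample-based policy mirror descent with temporal difference evaluation (TD-PMD) is known to reach a prescribed accuracy when its parameters are tuned to that accuracy. We ask what happens when nothing is tuned: the step size is an arbitrary constant and the batch size is fixed, possibly at one. The critic is then overwritten by noise at every iteration. It is also biased, because the policy that it follows was chosen from the same noise. We prove that the policy nevertheless becomes optimal almost surely, for every step size and batch size, provided that the mirror map is steep. The only assumption on the finite MDP excludes exact ties between actions with disjoint sets of successors. For the entropy mirror map (TD-NPG) the convergence is linear, both in expectation and almost surely, and the almost sure exponent equals that of noiseless natural policy gradient. Two negative results mark the limits of the theorem. It fails for every mirror map that is not steep, including the Euclidean one (TD-PQA). And on a five-state MDP, TD-NPG commits to a wrong action for $\exp(\Omega(1/(1-\gamma)))$ iterations before it recovers.
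\end{abstract}

\section{Introduction}
The basic model of reinforcement learning (RL) is a discounted Markov decision process (MDP) $\mathcal{M}(\calS,\calA,P,r,\gamma)$, with states $\calS$, actions $\calA$, transition kernel $P$, reward $r$ and discount factor $\gamma$. A policy $\pi$ is judged by its value
\[
V^\pi(s)=\E\Big[\sum_{t\ge0}\gamma^t r(s_t,a_t)\;\Big|\;s_0=s,\ \pi\Big],
\]
and the task is to find a policy that attains the optimal value $V^*$.

Policy mirror descent (PMD) \cite{lan,xiao} improves a policy by a proximal step along its action values. Liu, Li and Wei \cite{llw} showed that these action values need not be computed. They analyzed TD-PMD, an instance of the scheme in \cite{geist}, in which a critic $V^k$ receives one Bellman backup per policy update:
\begin{equation}\label{eq:exact}
\pi_{k+1}(\cdot|s)=\underset{p\in\Delta(\calA)}{\arg\max}\big\{\eta\langle p,Q[V^k](s,\cdot)\rangle-D_h(p,\pi_k(\cdot|s))\big\},\qquad V^{k+1}=\calT^{\pi_{k+1}}V^k .
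\end{equation}
Here $\Delta(\calA)$ is the probability simplex, $D_h$ is the Bregman divergence of a mirror map $h$, and
\[
Q[V](s,a)=r(s,a)+\gamma\,\E_{s'\sim P(\cdot|s,a)}[V(s')],\qquad \calT^\pi V(s)=\langle\pi(\cdot|s),Q[V](s,\cdot)\rangle .
\]
The negative entropy gives the natural policy gradient variant TD-NPG. The squared Euclidean norm gives the projected Q-ascent variant TD-PQA.

\subsection{Motivation and contributions}
The exact and the sample-based results of \cite{llw} differ in character. The exact iteration \eqref{eq:exact} needs no tuning, since it converges for every constant step size. The sample-based version uses adaptive step sizes and batches of size $\tilde O((1-\gamma)^{-6}\varepsilon^{-2})$ to reach accuracy $\varepsilon$, and for a fixed batch size its error bound does not tend to zero.

There are good reasons to expect a true error floor. Each iteration replaces the critic by an average of a few samples, so in general the critic has no limit. Moreover, the policy $\pi_{k+1}$ used in the backup was obtained by looking at the noisy values that are being backed up. The same mechanism causes the maximization bias of Q-learning \cite{hasselt}, which does not disappear under a constant step size \cite{amortila}. We therefore ask:
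\begin{quote}\it
Does sample-based TD-PMD find an optimal policy if the step size is an arbitrary constant and the batch size is fixed, say at one? If it does, how fast?
\end{quote}
Under a weak condition on ties (Assumption~\ref{ass}), the answer is as follows.
\begin{quote}\it
It is guaranteed to do so exactly when the mirror map is steep. For TD-NPG the noise does not even change the asymptotic rate, but the wait for that rate can be exponential in the horizon.
\end{quote}

\paragraph{Convergence for every step size and batch size.} For steep mirror maps we prove that $V^{\pi_k}\to V^*$ almost surely (Theorem~\ref{thm:main}). Neither the actor nor the critic needs a small or diminishing step size. For TD-NPG, with $\Delta$ the optimal action value gap,
\[
\lim_{k\to\infty}\frac1k\log\|V^*-V^{\pi_k}\|_\infty=-\eta\Delta\quad\text{almost surely},
\]
and the expected error also decays geometrically (Corollary~\ref{cor:npg}). The core of the proof is that the bias of the critic, although not small, averages to zero in every stationary regime of the algorithm.

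\paragraph{Steepness is necessary.} For every mirror map that is not steep, every step size and every batch size, the conclusion fails with probability one on a five-state MDP (Theorem~\ref{thm:pqa}). Sampling thus separates TD-PQA from TD-NPG. The one that fails is the one that terminates in finitely many exact iterations \cite{llw}.

\paragraph{Exponential delay.} On the same MDP, TD-NPG with a fixed step size and batch size stays suboptimal for $\exp(\Omega(1/(1-\gamma)))$ iterations (Theorem~\ref{thm:slow}). This happens although the critic starts at $V^*$ and the gap $\Delta$ is bounded below as $\gamma\to1$. In particular, the constants in Corollary~\ref{cor:npg} cannot be polynomial in the problem parameters.

\subsection{Related works}
\paragraph{Exact PMD and TD-PMD.} The $O(1/T)$ rate under constant step sizes is proved for PMD in \cite{lan,xiao} and for TD-PMD in \cite{llw}. The local linear convergence of exact NPG is studied in \cite{khodadadian}, and its exact asymptotic rate $e^{-\eta\Delta}$ is given in \cite{phi}. Li and Wei \cite{liwei} relate the asymptotics of exact PMD to the boundary behavior of a decomposable mirror map. Our non-steep and steep maps correspond to the first two cases of their classification.

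\paragraph{Sample-based PMD and actor-critic.} Finite-sample guarantees are available for TD-PMD under a generative model \cite{llw}, under Markov data \cite{markov} and with regularization \cite{regularized}. They are also available for NPG \cite{barua} and for single-loop actor-critic \cite{hamza}. Such bounds control the noise through diminishing step sizes or through parameters chosen for the target accuracy. They are explicit, whereas our positive results are asymptotic. On the other hand, they do not give convergence to the optimum when all parameters are fixed arbitrarily.

\paragraph{Convergence without diminishing step sizes.} Stochastic softmax policy gradient converges for any constant step size in bandits \cite{mei} and in finite-horizon MDPs \cite{robertson}. These methods use unbiased gradients and have no critic. The results closest to ours concern dynamic policy programming \cite{dpp}, which converges almost surely with one sample per state-action pair and iteration, and KL-regularized value iteration \cite{vieillard}. The idea that the actor averages the evaluation errors comes from these two papers, and we use it in the last step of our proof. In those algorithms the backup is tied to the normalizer of the policy update, so that only martingale noise accumulates. TD-PMD uses the ordinary Bellman backup, which leaves an additional bias term. Showing that this term averages out is our main task.

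\paragraph{Markov chain methods.} Constant step size RL algorithms are viewed as Markov chains in \cite{amortila}. From the theory of stochastic persistence and extinction in ecology \cite{sba,bs} we borrow the strategy of controlling a chain near the boundary of a simplex through the invariant measures on that boundary, and of combining this with an accessibility argument. The Lyapunov function and the treatment of ties are specific to MDPs and are, to our knowledge, new. Table~\ref{tab} summarizes the comparison.

\begin{table}[ht]
\centering\small
\caption{Comparison with the closest results.}\label{tab}
\begin{tabular}{lllll}
\toprule
Method & Evaluation & Step size & Batch size & Guarantee\\
\midrule
TD-PMD \cite{llw} & one-step TD & adaptive & grows with $1/\varepsilon$ & $\varepsilon$-optimality\\
Actor-critic \cite{hamza} & TD & diminishing & fixed & $\tilde O(\varepsilon^{-2})$ samples\\
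Softmax PG \cite{mei,robertson} & Monte Carlo & any constant & fixed & a.s.\ convergence\\
DPP \cite{dpp} & modified backup & any constant & fixed & a.s.\ convergence\\
TD-PMD (this paper) & one-step TD & any constant & fixed & a.s.\ convergence, exact rate\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Outline of this paper}
Section~\ref{sec:prelim} describes the algorithm and the assumption. Section~\ref{sec:conv} presents the convergence theorem, Section~\ref{sec:limits} the two negative results, and Section~\ref{sec:conclusion} the questions that remain. Proofs are in the appendices.

\section{Preliminary}\label{sec:prelim}
\paragraph{More about MDP.} The sets $\calS$ and $\calA$ are finite, $r(s,a)\in[0,1]$, $\gamma\in(0,1)$ and $H=1/(1-\gamma)$. We write $\Pi$ for the set of policies, $Q^\pi=Q[V^\pi]$, $Q^*=Q[V^*]$ and $\calT V(s)=\max_aQ[V](s,a)$. The operators $\calT^\pi$ and $\calT$ are $\gamma$-contractions in $\|\cdot\|_\infty$ with fixed points $V^\pi$ and $V^*$, and some deterministic policy is optimal \cite{puterman}. Deterministic policies are written as maps $\nu:\calS\to\calA$. When some action is suboptimal, $\Delta$ is the smallest positive value of $V^*(s)-Q^*(s,a)$.

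Let $P^\pi$ be the state transition matrix of $\pi$ and let $G^\pi=(I-\gamma P^\pi)^{-1}$. Since $\calT^\pi V-V=(I-\gamma P^\pi)(V^\pi-V)$, we have the following form of \cite[Lemma~2.1]{llw}.

\begin{lemma}[General performance difference lemma]\label{lem:pdl}
For all $\pi\in\Pi$ and $V\in\R^{\calS}$, $\;V^\pi-V=G^\pi(\calT^\pi V-V)$.
\end{lemma}

\begin{assumption}[Tied actions share a successor]\label{ass}
If $\nu$ is a deterministic policy, $a\ne\nu(s)$ and $Q^\nu(s,a)=V^\nu(s)$, then the supports of $P(\cdot|s,a)$ and $P(\cdot|s,\nu(s))$ intersect.
\end{assumption}

\begin{remark}
For every kernel $P$, the assumption holds for all rewards outside finitely many hyperplanes. Indeed, $Q^\nu(s,a)-V^\nu(s)$ is linear in $r$, and the coefficient of $r(s,a)$ is one. The assumption holds for every reward if any two actions at the same state have a common successor, as when $P>0$ or when there is a restart probability. It requires neither ergodicity nor a unique optimal policy.
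\end{remark}

\paragraph{Mirror maps.} Throughout, $h(p)=\sum_a\psi(p_a)$, where $\psi$ is a closed convex function on $[0,1]$ whose derivative is finite, continuous and strictly increasing on $(0,1]$. We put $\psi'(0)=\lim_{t\downarrow0}\psi'(t)$ and call $h$ \emph{steep} if $\psi'(0)=-\infty$. The entropy $\psi(t)=t\log t$ of TD-NPG, the Tsallis entropies $-t^q$ with $0<q<1$, and the barrier $-\log t$ are steep. The map $\psi(t)=t^2/2$ of TD-PQA is not.

\paragraph{Formal description of fixed-batch TD-PMD.} Algorithm~\ref{alg} with $\alpha=1$ is the sample-based TD-PMD of \cite[Algorithm~2]{llw}, run with a constant step size. We also allow a constant critic step size $\alpha<1$, since the convergence proof is the same. All draws from the generative model are independent given their distributions.

\begin{algorithm}[ht]
\caption{Fixed-batch TD-PMD}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} $V^0\in\R^\calS$, a policy $\pi_0$ with full support, step sizes $\eta>0$ and $\alpha\in(0,1]$, batch sizes $M_Q,M_V\ge1$.
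\FOR{$k=0,1,2,\dots$}
\STATE {\bfseries (Q estimation)} For every $(s,a)$, draw $s'_1,\dots,s'_{M_Q}\sim P(\cdot|s,a)$ and set
\[\widehat Q^k(s,a)=\frac1{M_Q}\sum_i\big[r(s,a)+\gamma V^k(s'_i)\big].\]
\STATE {\bfseries (Policy improvement)} For every $s$, set
\[\pi_{k+1}(\cdot|s)=\underset{p\in\Delta(\calA)}{\arg\max}\big\{\eta\langle p,\widehat Q^k(s,\cdot)\rangle-D_h(p,\pi_k(\cdot|s))\big\}.\]
\STATE {\bfseries (TD evaluation)} For every $s$ and $i\le M_V$, draw $a_i\sim\pi_{k+1}(\cdot|s)$ and $s'_i\sim P(\cdot|s,a_i)$, and set
\[\widehat V^k(s)=\frac1{M_V}\sum_i\big[r(s,a_i)+\gamma V^k(s'_i)\big],\qquad V^{k+1}(s)=(1-\alpha)V^k(s)+\alpha\widehat V^k(s).\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Notation.} For random vectors $W_k$ we write $W_k=\oexp$ if for every $\delta>0$ there are $C,c>0$ such that $\Pr(\|W_k\|_\infty>\delta)\le Ce^{-ck}$ for all $k$. This property is preserved by sums and constant multiples. By the Borel--Cantelli lemma it implies that $W_k\to0$ almost surely.

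\section{Convergence of Fixed-Batch TD-PMD}\label{sec:conv}
In this section $h$ is steep and Assumption~\ref{ass} holds. The argument has three steps.
\begin{itemize}
\item In dual coordinates, the actor accumulates advantages, martingale noise and one further term, which is the bias of the critic.
\item The pair $(\pi_k,V^k)$ is a Markov chain on a compact space. We show by induction over the faces of $\Pi$ that the bias has mean zero under each of its invariant measures.
\item The time average of the bias therefore vanishes, and the averaged critic solves the Bellman optimality equation in the limit.
\end{itemize}

\subsection{The bias of the critic}
We first extend the policy update to the boundary of the simplex. Let $\varphi:[-\infty,\infty)\to[0,\infty)$ be the inverse of $\psi'$ on $[-\infty,\psi'(1)]$, continued by $\varphi(t)=1+t-\psi'(1)$ for larger $t$.

\begin{lemma}\label{lem:dual}
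For $p\in\Delta(\calA)$ and $q\in\R^\calA$ there is a unique $\lambda=\lambda(p,q)$ for which the numbers
\[
p_a^+=\varphi\big(\psi'(p_a)+\eta(q_a-\lambda)\big)
\]
sum to one. It lies between the minimum and the maximum of $q$ on the support of $p$. Both $\lambda$ and $p^+$ are continuous in $(p,q)$, and $p^+$ has the same support as $p$. If $p$ has full support, then $p^+$ is the unique maximizer of $\eta\langle\cdot,q\rangle-D_h(\cdot,p)$ on $\Delta(\calA)$.
\end{lemma}
The proof is in Appendix~\ref{pf:dual}. Fix $R\ge\max\{H,\|V^0\|_\infty\}$ and let $\calX=\Pi\times[-R,R]^\calS$. Since $1+\gamma R\le R$, the algorithm with the update of Lemma~\ref{lem:dual} defines a Markov chain $X_k=(\pi_k,V^k)$ on the compact set $\calX$. We denote its kernel by $\K$. One iteration has finitely many possible outcomes of the draws. For each outcome, both its probability and the resulting state are continuous in the current state. Hence $\K$ is \emph{Feller}: it maps continuous functions to continuous functions.

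Define
\[
\lambda_k(s)=\lambda\big(\pi_k(\cdot|s),\widehat Q^k(s,\cdot)\big),\qquad \epsilon_k=\widehat Q^k-Q[V^k],\qquad \xi_k=\widehat V^k-\lambda_k .
\]
The entries of $\epsilon_k$ and $\xi_k$ are bounded by $2R$, and $\epsilon_k$ is a martingale difference. For $a$ in the support of $\pi_k(\cdot|s)$ put
\[
Z_k(s,a)=\frac{\psi'(\pi_k(a|s))}{\eta}+\frac{V^k(s)}{\alpha}.
\]
In one iteration the first term increases by $\widehat Q^k(s,a)-\lambda_k(s)$ and the second by $\widehat V^k(s)-V^k(s)$. This gives the basic identity
\begin{equation}\label{eq:basic}
Z_{k+1}(s,a)-Z_k(s,a)=Q[V^k](s,a)-V^k(s)+\epsilon_k(s,a)+\xi_k(s).
\end{equation}
The largest probability at a state lies in $[1/|\calA|,1]$. Therefore
\begin{equation}\label{eq:max}
\big|\max\nolimits_aZ_k(s,a)\big|\ \text{ is bounded by a deterministic constant.}
\end{equation}
We call $\beta(x)=\E[\xi_k\,|\,X_k=x]\in\R^\calS$ the \emph{bias}. It is continuous on $\calX$, for the same reason that $\K$ is Feller.

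\begin{remark}
For TD-NPG, $\lambda(p,q)=\eta^{-1}\log\sum_ap_ae^{\eta q_a}=\langle p^+,q\rangle-\eta^{-1}\mathrm{KL}(p^+\|p)$. Thus
\[
\beta(X_k)(s)=\E\big[\eta^{-1}\mathrm{KL}(\pi_{k+1}(\cdot|s)\|\pi_k(\cdot|s))-\langle\pi_{k+1}(\cdot|s),\epsilon_k(s,\cdot)\rangle\,\big|\,X_k\big].
\]
The divergence is the term that can be discarded in the exact analysis of \cite{llw}. With a fixed batch size it can be of constant order whenever the policy is undecided. The regularized backup of \cite{vieillard} amounts to taking $\widehat V^k=\lambda_k$, which removes $\xi_k$ altogether.
\end{remark}

\subsection{Every stationary regime is unbiased}
A \emph{face} is a family $F=(F_s)_{s\in\calS}$ of nonempty subsets of $\calA$. Let $\calX_F$ be the set of $(\pi,V)\in\calX$ such that $\pi(\cdot|s)$ has support exactly $F_s$ for all $s$. These sets partition $\calX$, and the chain never moves between them. A face $F'\ne F$ is a \emph{proper subface} of $F$ if $F'_s\subseteq F_s$ for all $s$.

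A deterministic policy $\nu$ \emph{belongs to} $F$ if $\nu(s)\in F_s$ for all $s$. We call $F$ \emph{flat} if all deterministic policies belonging to it have the same value function. Invariant measures are always probability measures, and $\mu(f)$ denotes $\int f\,d\mu$.

\begin{lemma}[Flat faces]\label{lem:flat}
If $F$ is flat, then $\mu(\beta)=0$ for every invariant measure $\mu$ on $\calX_F$.
\end{lemma}
The proof, given in Appendix~\ref{pf:flat}, is a rank argument. A nonzero mean bias must preserve all the ties, and this makes a certain square matrix singular. A left null vector of that matrix yields a function of the state that feels the noise but not the bias. This function is a nonconstant martingale, which is incompatible with stationarity.

\begin{lemma}[Faces that are not flat]\label{lem:nonflat}
Suppose that $F$ is not flat and that, for every proper subface $F'$, all invariant measures on $\calX_{F'}$ satisfy $\mu(\beta)=0$. Then there is no invariant measure on $\calX_F$.
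\end{lemma}
In the proof, given in Appendix~\ref{pf:nonflat}, we treat $Z_k$ as a reward function and compare the values of two policies under it. By Lemma~\ref{lem:pdl} the critic cancels from this comparison. What remains is a positive drift, perturbed only by the bias, and near the boundary of the face the bias averages out.

By induction on $\sum_s|F_s|$, the two lemmas give $\mu(\beta)=0$ for every invariant measure on a single set $\calX_F$. The induction starts because a face consisting of singletons is flat. Any invariant measure on $\calX$ is a convex combination of its normalized restrictions to the sets $\calX_F$, and these restrictions are invariant. We obtain the following.

\begin{proposition}\label{prop:unbiased}
Every invariant measure $\mu$ of $\K$ on $\calX$ satisfies $\mu(\beta)=0$.
\end{proposition}

\subsection{Almost sure and linear convergence}
\begin{theorem}[Convergence with a fixed batch size]\label{thm:main}
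Let $h$ be steep and let Assumption~\ref{ass} hold. Run Algorithm~\ref{alg} with any $\eta>0$, $\alpha\in(0,1]$, $M_Q,M_V\ge1$, any $V^0$ and any $\pi_0$ with full support. Then, for all $(s,a)$,
\[
\frac1k\sum_{j<k}V^j=V^*+\oexp,\qquad \frac{\psi'(\pi_k(a|s))}{\eta k}=Q^*(s,a)-V^*(s)+\oexp .
\]
In particular, $V^{\pi_k}\to V^*$ almost surely.
\end{theorem}

\begin{corollary}[Linear convergence of TD-NPG]\label{cor:npg}
In Theorem~\ref{thm:main}, let $\psi(t)=t\log t$ and suppose that some action is suboptimal. Then
\[
\lim_{k\to\infty}\frac1k\log\|V^*-V^{\pi_k}\|_\infty=-\eta\Delta\quad\text{almost surely.}
\]
Moreover, $\E\|V^*-V^{\pi_k}\|_\infty\le Ce^{-ck}$ for some $C,c>0$ that depend on the MDP and on the inputs of the algorithm.
\end{corollary}
Both results are proved in Appendix~\ref{pf:main}.

\begin{remark}
The policy guarantee concerns the last iterate, whereas the critic converges only on average. In the example of Section~\ref{sec:limits}, one coordinate of $V^k$, $k\ge1$, is a nonconstant i.i.d.\ sequence.
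\end{remark}

\begin{remark}\label{rem:det}
Assumption~\ref{ass} is used only in Lemma~\ref{lem:flat}. That lemma also holds for every MDP with deterministic transitions, whatever its ties (see the end of Appendix~\ref{pf:flat}). Hence so do Theorem~\ref{thm:main} and Corollary~\ref{cor:npg}.
\end{remark}

\section{Limits of Fixed-Batch TD-PMD}\label{sec:limits}
Both negative results use one MDP. Fix $\gamma\ge1/2$, let $M=M_V$, and put $\sigma=\gamma^2H/M$. There are two actions, $\exit$ and $\wait$, and five states:
\begin{center}
\begin{tabular}{clll}
\toprule
State & Action & Reward & Next state\\
\midrule
$\mathsf g$ & either & $1$ & $\mathsf g$\\
$\mathsf b$ & either & $0$ & $\mathsf b$\\
$\mathsf z$ & either & $1$ & $\mathsf b$ with probability $1/(4M)$, otherwise $\mathsf g$\\
$\mathsf s$, $\mathsf u$ & $\exit$ & $1$ & $\mathsf z$\\
$\mathsf s$ & $\wait$ & $1-\gamma^2/(2M)$ & $\mathsf s$\\
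$\mathsf u$ & $\wait$ & $1-3\gamma^2/(8M)$ & $\mathsf s$\\
\bottomrule
\end{tabular}
\end{center}
Exiting has value $H-\sigma/4$, and waiting forever at $\mathsf s$ has value $H-\sigma/2$. Under every policy, $\exit$ has a strictly larger action value than $\wait$ at both $\mathsf s$ and $\mathsf u$. At the other states the two actions are identical, so Assumption~\ref{ass} holds. The optimal action value gaps at $\mathsf s$ and $\mathsf u$ are $\gamma^2/(4M)$ and $\gamma^2/(8M)$. Hence
\[
\Delta=\frac{\gamma^2}{8M}\ge\frac1{32M}.
\]
Throughout this section Algorithm~\ref{alg} is run on this MDP with $\alpha=1$, any $M_Q$, the uniform policy $\pi_0$ and the critic $V^0=V^*$.

\subsection{Failure without steepness}
\begin{theorem}\label{thm:pqa}
If $h$ is not steep, then for every $\eta>0$, almost surely, $\pi_k(\wait|\mathsf s)=1$ for infinitely many $k$. Consequently $\limsup_k\|V^*-V^{\pi_k}\|_\infty\ge\sigma/4$.
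\end{theorem}
The proof is in Appendix~\ref{pf:pqa}. Without steepness the dual variable is bounded, so a sufficiently long run of bad samples erases everything that the actor has learned.

\subsection{Exponential delay of TD-NPG}
\begin{theorem}\label{thm:slow}
Consider TD-NPG with any $\eta>0$. For an integer $T\ge8H$ let
\[
\delta_T=T\big(Me^{-\eta H/(32M)}+e^{-H/8}\big).
\]
\begin{enumerate}
\item With probability at least $1-\delta_T$, every iterate with $8H\le k\le T$ satisfies
\[
\pi_k(\exit|\mathsf u)\le e^{-\eta\Delta k/8}\qquad\text{and}\qquad\|V^*-V^{\pi_k}\|_\infty\ge\frac1{64M}.
\]
\item If $\delta_T\le1/10$, then $\E\|V^*-V^{\pi_T}\|_\infty\ge H/(320M)$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{pf:slow}. The critic at $\mathsf s$ behaves like an agent who sees the outcome of the lottery at $\mathsf z$ before deciding whether to take it. It exits on good samples only, and this makes waiting look as good as exiting.

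\begin{remark}
For fixed $\eta$ and $M$, $\delta_T$ is small up to $T=\exp(\Omega(H))$. During this period the probability of the optimal action at $\mathsf u$ is exponentially small in $k$, so the run looks like linear convergence to a wrong action. By Theorem~\ref{thm:main}, the trend reverses with probability one. Exact TD-NPG needs only polynomially many iterations in $H$ to reach any fixed accuracy \cite{llw}.
\end{remark}

\section{Conclusion and future work}\label{sec:conclusion}
With a steep mirror map, the convergence of TD-PMD for every constant step size survives the replacement of each expectation by a single sample. TD-NPG even keeps its asymptotic rate. The cost of the noise is a transient that can be exponentially long, and without steepness convergence fails.

Two questions are left open. We do not know whether Assumption~\ref{ass} can be removed for MDPs with random transitions. Also, the constants in Corollary~\ref{cor:npg} come from a compactness argument, so we have no explicit upper bound to compare with Theorem~\ref{thm:slow}.

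\appendix

\section{Useful lemmas}
The facts in this appendix are standard. Lemma~\ref{lem:feller} is the Krylov--Bogolyubov argument, in the form used for Markov chains in \cite{breiman}.

\begin{lemma}[Azuma--Hoeffding]\label{lem:azuma}
If $D_j$ are martingale differences with $|D_j|\le b$, then $\Pr(|\frac1k\sum_{j<k}D_j|>\delta)\le2e^{-k\delta^2/(2b^2)}$. In particular, $\frac1k\sum_{j<k}D_j=\oexp$.
\end{lemma}

\begin{lemma}\label{lem:stat}
If real random variables $U_0,U_1$ have the same law and $U_1-U_0$ is bounded, then $\E[U_1-U_0]=0$.
\end{lemma}
\begin{proof}
The claim is clear after clipping both variables to $[-n,n]$. Clipping does not increase $|U_1-U_0|$, so dominated convergence applies as $n\to\infty$.
\end{proof}

\begin{lemma}\label{lem:feller}
Let $X_k$ be a Markov chain with Feller kernel $\K$ on a compact metric space $\calX$, and let $f:\calX\to\R$ be continuous. The continuous functions
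\[
f_n=\frac1n\sum_{j<n}\K^jf,\qquad g_n=\sum_{j<n}\Big(1-\frac{j+1}n\Big)\K^jf
\]
have the following properties.
\begin{enumerate}
\item $f+\K g_n-g_n=f_n$.
\item Let $\calY\subseteq\calX$ be a closed set that the chain cannot leave. If $\mu(f)=0$ for every invariant measure on $\calY$, then $f_n\to0$ uniformly on $\calY$.
\item If $\mu(f)=0$ for every invariant measure on $\calX$, then $\frac1k\sum_{j<k}f(X_j)=\oexp$ from any initial state.
\end{enumerate}
\end{lemma}
\begin{proof}
Part 1 follows by collecting the coefficients of $\K^jf$.

If part 2 fails, there are $\delta>0$, $n_i\to\infty$ and $x_i\in\calY$ with $|f_{n_i}(x_i)|\ge\delta$. Along a subsequence, the measures $\mu_i=n_i^{-1}\sum_{j<n_i}\K^j(x_i,\cdot)$ converge weakly to a probability measure $\mu$ on $\calY$. For continuous $u$ we have $|\mu_i(\K u-u)|\le2\|u\|_\infty/n_i$, and $\K u$ is continuous. So $\mu$ is invariant. But $|\mu(f)|\ge\delta$, a contradiction.

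For part 3, given $\delta>0$ choose $n$ with $\|f_n\|_\infty\le\delta/2$. By part 1,
\[
\sum_{j<k}f(X_j)=\sum_{j<k}f_n(X_j)+g_n(X_0)-g_n(X_k)+\sum_{j<k}\big[g_n(X_{j+1})-\K g_n(X_j)\big].
\]
The function $g_n$ is bounded, and Lemma~\ref{lem:azuma} applies to the last sum.
\end{proof}

\section{Proofs for results in Section~\ref{sec:conv}}
\subsection{Proof of Lemma~\ref{lem:dual}}\label{pf:dual}
The sum $\sum_a\varphi(\psi'(p_a)+\eta(q_a-\lambda))$ is jointly continuous in $(p,q,\lambda)$. Terms with $p_a=0$ vanish, and the others are positive and strictly decreasing in $\lambda$. The sum is at least one when $\lambda$ is the minimum of $q$ on the support of $p$, and at most one when $\lambda$ is the maximum. This gives the existence, uniqueness and location of $\lambda$, and the claim about supports.

If $(p^n,q^n)\to(p,q)$, then $\lambda(p^n,q^n)$ is bounded and each of its limit points solves the equation for $(p,q)$. Uniqueness gives the continuity of $\lambda$, and hence of $p^+$.

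If $p$ has full support, then $p_a^+\in(0,1]$ and $\psi'(p_a^+)-\psi'(p_a)-\eta q_a=-\eta\lambda$ for all $a$. This is the first-order optimality condition of the strictly concave maximization problem. \qed

\subsection{Proof of Lemma~\ref{lem:flat}}\label{pf:flat}
Let $X_0\sim\mu$, and put $\bar V=\E[V^0]$ and $\bar\beta=\mu(\beta)$. Let $V^\circ$ be the common value of the deterministic policies belonging to $F$. Then
\begin{equation}\label{eq:tie}
Q[V^\circ](s,a)=V^\circ(s)\qquad\text{for all } a\in F_s .
\end{equation}
By Assumption~\ref{ass}, any two actions in $F_s$ therefore share a successor. Lemma~\ref{lem:stat}, applied to $Z_0(s,a)$ and $Z_1(s,a)$, and \eqref{eq:basic} give
\begin{equation}\label{eq:mean}
Q[\bar V](s,a)=\bar V(s)-\bar\beta(s)\qquad\text{for all } a\in F_s .
\end{equation}
Call a pair $(s,a)$ \emph{noisy} if $\E[\epsilon_0(s,a)^2]>0$. Let $B$ be the set of states $s$ such that $|F_s|\ge2$ and $(s,a)$ is noisy for some $a\in F_s$.

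\paragraph{Step 1: states outside $B$.} We claim that for $s\notin B$, almost surely,
\begin{equation}\label{eq:outside}
\lambda_0(s)=\widehat Q^0(s,a)\quad\text{and}\quad\E[\widehat V^0(s)\,|\,X_0,\widehat Q^0]=Q[V^0](s,a)\qquad\text{for all }a\in F_s .
\end{equation}
This is immediate if $|F_s|=1$. Otherwise no pair $(s,a)$ with $a\in F_s$ is noisy, so $V^0$ is almost surely constant on the support of each $P(\cdot|s,a)$. These supports intersect pairwise, so the constants agree. Hence $\widehat Q^0(s,a)=Q[V^0](s,a)$, and $Q[V^0](s,a)-r(s,a)$ does not depend on $a\in F_s$. Taking expectations and using \eqref{eq:mean} shows that $r(s,a)$ does not depend on $a\in F_s$ either. So $\widehat Q^0(s,\cdot)=Q[V^0](s,\cdot)$ is constant on $F_s$, and \eqref{eq:outside} follows from Lemma~\ref{lem:dual}.

Taking expectations in \eqref{eq:outside} gives $\bar\beta(s)=0$ for $s\notin B$. If $B$ is empty, we are done.

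\paragraph{Step 2: a singular matrix.} For each $s\in B$ choose $a_s\in F_s$ with $(s,a_s)$ noisy. Choose a deterministic policy $\nu$ belonging to $F$ with $\nu(s)\ne a_s$ for all $s\in B$. Let $J\in\R^{B\times\calS}$ have the rows
\[
J(s,\cdot)=\gamma\big(P(\cdot|s,a_s)-P(\cdot|s,\nu(s))\big)^\top G^\nu .
\]
Lemma~\ref{lem:pdl} gives $V-V^\circ=G^\nu(V-\calT^\nu V)$. Together with \eqref{eq:tie}, this shows that for every $V\in\R^\calS$ and $s\in B$,
\begin{equation}\label{eq:J}
Q[V](s,a_s)-Q[V](s,\nu(s))=\big[J(V-\calT^\nu V)\big](s).
\end{equation}
For $V=\bar V$, equation \eqref{eq:mean} turns this into $J\bar\beta=0$.

Suppose that $\bar\beta\ne0$. Since $\bar\beta$ vanishes outside $B$, the square submatrix of $J$ formed by the columns in $B$ is singular. So there is a nonzero $\rho\in\R^B$ such that the row vector $w=\rho^\top J$ vanishes on $B$.

\paragraph{Step 3: a stationary martingale.} Define
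\[
U_k=\sum_{s\in B}\rho_s\big(Z_k(s,a_s)-Z_k(s,\nu(s))\big)+\frac{wV^k}{\alpha}.
\]
This is a fixed function of $X_k$, so $U_0$ and $U_1$ have the same law. By \eqref{eq:basic}, \eqref{eq:J} and the critic update, $U_1-U_0=D_1+D_2$, where
\[
D_1=\sum_{s\in B}\rho_s\big(\epsilon_0(s,a_s)-\epsilon_0(s,\nu(s))\big),\qquad D_2=w\big(\widehat V^0-\calT^\nu V^0\big).
\]
Both terms are bounded. As $w$ vanishes on $B$, \eqref{eq:outside} gives $\E[D_2\,|\,X_0,\widehat Q^0]=0$. Given $X_0$, the entries of $\epsilon_0$ are independent and centered. Hence
\[
\E[U_1-U_0\,|\,X_0]=0,\qquad\E[(U_1-U_0)^2]\ge\E[D_1^2]\ge\sum_{s\in B}\rho_s^2\,\E[\epsilon_0(s,a_s)^2]>0 .
\]
The function $\phi(t)=\sqrt{1+t^2}$ is strictly convex and $1$-Lipschitz. Therefore
\[
\E[\phi(U_1)-\phi(U_0)]>\E[\phi'(U_0)(U_1-U_0)]=0,
\]
which contradicts Lemma~\ref{lem:stat}. Thus $\bar\beta=0$. \qed

\paragraph{Deterministic transitions (Remark~\ref{rem:det}).} If $a\in F_s$ leads to $s'$ with certainty, then \eqref{eq:tie} gives $r(s,a)+\gamma V^0(s')=V^\circ(s)+\gamma(V^0-V^\circ)(s')$. So when all transitions are deterministic,
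\[
\|V^1-V^\circ\|_\infty\le(1-\alpha+\alpha\gamma)\|V^0-V^\circ\|_\infty .
\]
Stationarity forces $V^0=V^\circ$ almost surely. Then $\widehat V^0=\lambda_0=V^\circ$, and $\mu(\beta)=0$ without Assumption~\ref{ass}.

\subsection{Proof of Lemma~\ref{lem:nonflat}}\label{pf:nonflat}
Let $\nu_+$ be a deterministic optimal policy of the MDP whose actions at $s$ are restricted to $F_s$. Since $F$ is not flat, there are a deterministic policy $\nu_-$ belonging to $F$ and a state $s_0$ with
\[
d=V^{\nu_+}(s_0)-V^{\nu_-}(s_0)>0 .
\]
Write $Z_k^\nu(s)=Z_k(s,\nu(s))$, and define a continuous function $Y$ on $\calX_F$ by
\[
Y(X_k)=\big[G^{\nu_+}Z_k^{\nu_+}-G^{\nu_-}Z_k^{\nu_-}\big](s_0).
\]

\paragraph{Step 1: the drift of $Y$.} By \eqref{eq:basic} and Lemma~\ref{lem:pdl}, for $\nu\in\{\nu_+,\nu_-\}$,
\[
\E\big[G^\nu(Z^\nu_{k+1}-Z^\nu_k)\,\big|\,X_k\big]=V^\nu-V^k+G^\nu\beta(X_k).
\]
The term $V^k$ cancels in the difference. So $Y(X_k)$ has bounded increments, and on $\calX_F$
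\[
\K Y-Y=d+f,\qquad\text{where } f(x)=\big[(G^{\nu_+}-G^{\nu_-})\beta(x)\big](s_0).
\]
The function $f$ is continuous on all of $\calX$.

Let $\calY$ be the union of the sets $\calX_{F'}$ over the proper subfaces $F'$ of $F$. Both $\calY$ and $\calX_F\cup\calY$ are compact, and the chain cannot leave $\calY$. Every invariant measure on $\calY$ is a convex combination of invariant measures on the sets $\calX_{F'}$, so it gives $f$ mean zero by hypothesis. By Lemma~\ref{lem:feller} we can fix $n$ such that $|f_n|<d/2$ on $\calY$. Put $\widetilde Y=Y+g_n$, so that
\[
\K\widetilde Y-\widetilde Y=d+f_n\quad\text{on }\calX_F .
\]
The set $\{x\in\calX_F\cup\calY:|f_n(x)|\ge d/2\}$ is compact and contained in $\calX_F$. Hence $\widetilde Y$ is bounded above on it by some $y_0\in\R$. We conclude that
\begin{equation}\label{eq:drift}
\K\widetilde Y(x)-\widetilde Y(x)\ge d/2\qquad\text{whenever }x\in\calX_F\text{ and }\widetilde Y(x)>y_0 .
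\end{equation}

\paragraph{Step 2: a stationary chain never exceeds $y_0$.} Suppose that $\mu$ is an invariant measure on $\calX_F$. Let $X_0\sim\mu$ and $U_k=\max\{\widetilde Y(X_k),y_0\}$. If $\widetilde Y(X_0)\le y_0$, then $U_1-U_0\ge0$. Otherwise $U_1-U_0\ge\widetilde Y(X_1)-\widetilde Y(X_0)$. Lemma~\ref{lem:stat} and \eqref{eq:drift} give
\[
0=\E[U_1-U_0]\ge\tfrac d2\,\mu\{\widetilde Y>y_0\}.
\]
By stationarity, $\widetilde Y(X_k)\le y_0$ for all $k$ almost surely. In particular, there is a starting point $x\in\calX_F$ from which this holds almost surely.

\paragraph{Step 3: the level $y_0$ can be exceeded.} From this point $x$, run a modified algorithm in which every action drawn at a state $s$ in the TD evaluation is $\nu_+(s)$. On $\calX_F$ we always have $\pi_{k+1}(\nu_+(s)|s)>0$. So any finite sequence of draws that has positive probability under the modified algorithm also has positive probability under the original one.

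The relations \eqref{eq:basic} and \eqref{eq:max} hold along every path, hence also for the modified algorithm. Write $\bar V^k=\frac1k\sum_{j<k}V^j$ and $\bar\xi_k=\frac1k\sum_{j<k}\xi_j$. All limits below hold almost surely for the modified algorithm. The variables $\widehat V^j-\calT^{\nu_+}V^j$ are now bounded martingale differences, and $\sum_{j<k}(\widehat V^j-V^j)=(V^k-V^0)/\alpha$ is bounded. Therefore $\calT^{\nu_+}\bar V^k-\bar V^k\to0$, and $\bar V^k\to V^{\nu_+}$ by Lemma~\ref{lem:pdl}. Summing \eqref{eq:basic} gives
\[
Z_k(s,a)/k=Q^{\nu_+}(s,a)-V^{\nu_+}(s)+\bar\xi_k(s)+o(1),\qquad a\in F_s .
\]
Take the maximum over $a\in F_s$. The left side tends to zero by \eqref{eq:max}, and $\max_{a\in F_s}Q^{\nu_+}(s,a)=V^{\nu_+}(s)$ by the optimality of $\nu_+$. So $\bar\xi_k\to0$. By Lemma~\ref{lem:pdl}, $G^\nu Z_k^\nu/k\to V^\nu-V^{\nu_+}$ for $\nu\in\{\nu_+,\nu_-\}$. Since $g_n$ is bounded, $\widetilde Y(X_k)/k\to d>0$.

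Hence, for some $k$, the event $\widetilde Y(X_k)>y_0$ has positive probability under the modified algorithm, and so under the original one. This contradicts Step 2. \qed

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:npg}}\label{pf:main}
By Proposition~\ref{prop:unbiased} and part 3 of Lemma~\ref{lem:feller}, applied to each coordinate of $\beta$, we have $\frac1k\sum_{j<k}\beta(X_j)=\oexp$. The sequences $\xi_j-\beta(X_j)$ and $\epsilon_j$ are bounded martingale differences, so their averages are $\oexp$ as well. Let $\bar V^k=\frac1k\sum_{j<k}V^j$. Since $\pi_0$ has full support, we can sum \eqref{eq:basic} for every $(s,a)$ and obtain
\begin{equation}\label{eq:avg}
Z_k(s,a)/k=Q[\bar V^k](s,a)-\bar V^k(s)+\oexp .
\end{equation}
Maximizing over $a$ and using \eqref{eq:max} gives $\calT\bar V^k-\bar V^k=\oexp$. By contraction,
\[
\|\bar V^k-V^*\|_\infty\le H\|\calT\bar V^k-\bar V^k\|_\infty=\oexp .
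\]
Substituting this in \eqref{eq:avg} proves the second formula of the theorem, because $V^k$ is bounded.

If no action is suboptimal, every policy is optimal. Otherwise let $m_k$ be the largest probability that $\pi_k$ gives to a suboptimal action at any state. The second formula shows that
\[
\psi'(m_k)/k=-\eta\Delta+\oexp ,
\]
so $m_k\to0$ almost surely. Lemma~\ref{lem:pdl} with $V=V^*$ gives $V^*-V^\pi=G^\pi(V^*-\calT^\pi V^*)$. The vector $V^*-\calT^\pi V^*$ is nonnegative, $G^\pi\ge I$ entrywise, and the rows of $G^\pi$ sum to $H$. Hence
\begin{equation}\label{eq:sandwich}
\Delta\,m_k\le\|V^*-V^{\pi_k}\|_\infty\le H^2|\calA|\,m_k .
\end{equation}
This completes the proof of the theorem.

For TD-NPG, $\psi'(t)=1+\log t$, so $\frac1k\log m_k=-\eta\Delta+\oexp$. With \eqref{eq:sandwich} this gives the almost sure rate. It also shows that $\Pr(m_k>e^{-\eta\Delta k/2})$ decays geometrically. So does $\E[m_k]$, since $m_k\le1$, and \eqref{eq:sandwich} gives the bound in expectation. \qed

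\section{Proofs for results in Section~\ref{sec:limits}}
We first describe the iteration on the five-state MDP. The values $V^k(\mathsf g)=H$ and $V^k(\mathsf b)=0$ never change. For $k\ge1$ let $N_k$ be the number of draws of $\mathsf b$ among the $M$ draws that produce $V^k(\mathsf z)$. The $N_k$ are i.i.d.\ binomial with parameters $M$ and $1/(4M)$. Put $N_0=1/4$. Then $V^k(\mathsf z)=H-\gamma HN_k/M$ for all $k\ge0$. Define $c_k$ and $d_k$ by
\[
V^k(\mathsf s)=H-\sigma c_k,\qquad d_k=\gamma c_k+\frac{1-\gamma}2,
\]
so that $c_0=1/4$. Transitions from $\mathsf s$ and $\mathsf u$ are deterministic, and therefore
\begin{equation}\label{eq:Qs}
\begin{gathered}
\widehat Q^k(\mathsf s,\exit)=\widehat Q^k(\mathsf u,\exit)=H-\sigma N_k,\\
\widehat Q^k(\mathsf s,\wait)=H-\sigma d_k,\qquad\widehat Q^k(\mathsf u,\wait)=H-\sigma\Big(d_k-\frac1{8H}\Big).
\end{gathered}
\end{equation}
Let $\omega_k$ be the fraction of $\exit$ among the actions drawn at $\mathsf s$ in iteration $k$. Then
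\begin{equation}\label{eq:c}
c_{k+1}=\omega_kN_k+(1-\omega_k)d_k .
\end{equation}
By induction, $c_k$ and $d_k$ lie in $[0,M]$.

\subsection{Proof of Theorem~\ref{thm:pqa}}\label{pf:pqa}
Let $q_k=\pi_k(\exit|\mathsf s)$ and $\chi(q)=\psi'(q)-\psi'(1-q)$. Since $h$ is not steep, $\chi$ is an increasing bijection from $[0,1]$ onto $[-L,L]$, where $L=\psi'(1)-\psi'(0)<\infty$. By \eqref{eq:Qs} and the optimality condition of the policy update, $\chi(q_{k+1})$ is the projection of $\chi(q_k)+\eta\sigma(d_k-N_k)$ onto $[-L,L]$.

If $N_k=M$, then $d_k-N_k\le-(1-\gamma)(M-\frac12)\le-1/(2H)$. So after $\lceil4LH/(\eta\sigma)\rceil$ consecutive iterations with $N_k=M$, the probability of $\exit$ at $\mathsf s$ is zero. The $N_k$ are i.i.d.\ and equal $M$ with positive probability, so such runs occur infinitely often almost surely. After each of them the value error at $\mathsf s$ is $\sigma/4$. \qed

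\subsection{Proof of Theorem~\ref{thm:slow}}\label{pf:slow}
Let
\[
\ell_k=\frac1{\eta\sigma}\log\frac{\pi_k(\exit|\mathsf s)}{\pi_k(\wait|\mathsf s)},\qquad y_k=\ell_k+d_k .
\]
Then $\ell_0=0$, and \eqref{eq:Qs} gives $\ell_{k+1}=y_k-N_k$.

\paragraph{A good event.} Let $\mathcal E$ be the event that both of the following hold.
\begin{itemize}
\item[(a)] For every $k<T$: $\omega_k=1$ if $\ell_{k+1}\ge1/8$, and $\omega_k=0$ if $\ell_{k+1}\le-1/8$.
\item[(b)] The sequence $N_1,\dots,N_{T-1}$ does not contain $\lceil H/2\rceil$ consecutive zeros.
\end{itemize}
When $|\ell_{k+1}|\ge1/8$, each draw selects the less likely action with probability at most $e^{-\eta\sigma/8}\le e^{-\eta H/(32M)}$. Also $\Pr(N_k=0)\le e^{-1/4}$. A union bound gives $\Pr(\mathcal E)\ge1-\delta_T$.

\paragraph{An invariant.} Let $n_k$ be the number of consecutive zeros at the end of $N_1,\dots,N_{k-1}$, with $n_1=0$. On $\mathcal E$ we have $n_k<H/2$ for $k\le T$. We claim that on $\mathcal E$, for $1\le k\le T$,
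\begin{equation}\label{eq:inv}
d_k\le\frac12,\qquad y_k\le\frac58+\frac{n_k}{2H}\le\frac78 .
\end{equation}
Note that $c_k\le1/2$ implies $d_k\le1/2$. For $k=1$, we have $N_0\le d_0=\frac14+\frac{1-\gamma}4\le\frac12$. So $c_1\le1/2$ and $\ell_1=(1-\gamma)/4\le1/8$, which gives \eqref{eq:inv}. Now assume \eqref{eq:inv} for some $k<T$. There are three cases.
\begin{itemize}
\item If $N_k\ge1$, then $\ell_{k+1}\le-1/8$. By (a) and \eqref{eq:c}, $c_{k+1}=d_k\le1/2$. So $d_{k+1}\le1/2$ and $y_{k+1}\le3/8$.
\item If $N_k=0$ and $y_k<1/8$, then $\ell_{k+1}<1/8$ and $c_{k+1}\le d_k\le1/2$. So $d_{k+1}\le1/2$ and $y_{k+1}\le5/8$.
\item If $N_k=0$ and $y_k\ge1/8$, then $\ell_{k+1}=y_k$, and (a) gives $c_{k+1}=0$. So $d_{k+1}=1/(2H)$ and $y_{k+1}=y_k+1/(2H)$, while $n_{k+1}=n_k+1$.
\end{itemize}
This proves \eqref{eq:inv}.

\paragraph{Proof of part 1.} By \eqref{eq:Qs}, the log-odds of $\exit$ at $\mathsf u$ are $\eta\sigma(\ell_k-k/(8H))$. On $\mathcal E$ we have $\ell_k\le y_k\le7/8$. So for $8H\le k\le T$ these log-odds are at most
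\[
\eta\sigma\Big(\frac78-\frac k{8H}\Big)\le-\frac{\eta\sigma k}{64H}=-\frac{\eta\Delta k}8 .
\]
This gives the bound on $\pi_k(\exit|\mathsf u)$ and shows that $\pi_k(\wait|\mathsf u)\ge1/2$. By \eqref{eq:sandwich}, the value error is at least $\Delta/2\ge1/(64M)$.

\paragraph{Proof of part 2.} The event $\mathcal E\cap\{N_{T-1}\ge1\}$ has probability at least $1-e^{-1/4}-\delta_T\ge1/10$. On this event $\ell_T\le-1/8$. Solving the Bellman equation at $\mathsf s$ with $q=\pi_T(\exit|\mathsf s)$ gives
\[
V^*(\mathsf s)-V^{\pi_T}(\mathsf s)=\frac{\sigma/4}{1+Hq/(1-q)}\ge\frac{\sigma/4}{1+He^{-\eta\sigma/8}}\ge\frac\sigma8\ge\frac H{32M},
\]
where we used $He^{-\eta\sigma/8}\le\delta_T\le1$. Taking expectations completes the proof. \qed

\end{document}
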